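# The Dimension Cost of Robust Singular Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Singular Pooling (RS-Pool) represents a graph by the dominant right singular vector of its $n\times d$ node embedding matrix, and its robustness bound requires a spectral gap. We determine the cost of removing this requirement. Consider any continuous pooling from which, for every real embedding matrix, one can decode a direction carrying a fraction $c$ of the top squared singular value. For $n\ge d$, we prove that it needs at least $cd^2/2-d$ output coordinates. At $c=1/k$ with $k\le d$ an integer, our precise bound is a Turán number, and block-diagonal second-order pooling matches it to within $d-1$ coordinates. For $c>1/2$ and for $c\le 1/d$ we find the optimum exactly. With only $d$ outputs and at least two nodes, $c\le 3/d$, which is three times what a random direction achieves. For networks with signed embeddings and decoders that tolerate small errors, the obstruction extends to discontinuous poolings: below the threshold, some input has expected adversarial risk bounded away from zero, however small the attack budget.

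## 1 Introduction

A graph classifier compresses its node embeddings $H\in\mathbb R^{n\times d}$ into one vector, and the stability of this step affects the robustness of the whole model. Ennadir et al. [1] proposed RS-Pool, which outputs a multiple $\tau v_1(H)$ of the dominant right singular vector. Their bound on its expected adversarial risk is proportional to $\tau\epsilon/(\sigma_1-\sigma_2)$, where $\epsilon$ is the attack budget. They list the reliance on the gap $\sigma_1-\sigma_2$ as a limitation.

One might hope to repair this cheaply. When the top singular values nearly tie, many directions are almost equally good, so a pooling could try to move smoothly among them. It could also use a few more coordinates, or encode the direction indirectly and leave its recovery to later layers.

We show that, for signed embeddings, no such repair is cheap. We allow any continuous pooling and any decoder, and we ask only for a unit vector $v$ with $\|Hv\|^2\ge c\,\sigma_1(H)^2$. For $n\ge d$ and any fixed $c>0$, the output dimension must still be quadratic in $d$.

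Our contributions are as follows.

1. **A lower bound with the sharp leading constant.** For $n\ge d$, about $cd^2/2$ coordinates are necessary (Theorem 1). At $c=1/k$, no continuous pooling saves more than $d-1$ coordinates over keeping $k$ diagonal blocks of $H^\top H$ (Theorem 3).
2. **The role of the gap and of nonnegativity.** If only $r$ singular values can be close to the top and $c\ge2/d$, the optimal dimension is $\Theta(d\min\{r,cd\})$ (Theorem 4). For nonnegative embeddings, the lower bound persists for the centered principal direction and for the top two singular directions (Corollary 5).
3. **Lower bounds on expected risk.** For networks with signed embeddings and error-tolerant decoders, the same threshold governs the risk studied in [1], with no continuity assumption (Theorem 6). In such networks RS-Pool has risk at least $\tau$ at some rank-one embedding, under every measurable sign convention (Proposition 7).

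## 2 Related Work

The analysis in [1] gives upper bounds on risk for sum, average, max and singular pooling. Second-order readouts based on $H^\top H$ are established in graph learning [2], and limitations of linear readouts are studied in [3]. Our block construction is a second-order readout whose guarantee is the standard pinching inequality [4]. The new statement is that it is nearly optimal among all continuous maps.

The closest quantitative results come from sketching. Li and Woodruff [5] show that a randomized linear sketch needs dimension $\Omega(d^2/\alpha^4)$ to estimate the operator norm within a factor $\alpha$. Price and Xun [6] prove $\Omega(d^2/R^2)$ bounds for linear sketches and mergeable summaries that recover the top eigenvector at spectral ratio $R$. Frequent Directions [7] solves that problem in $O(d^2/R)$ space. If $c$ is read as $1/\alpha^2$ or $1/R$, these lower bounds have order $c^2d^2$. Ours has order $cd^2$, comes with its leading constant, and assumes neither linearity nor mergeability. The models are not nested, since those works allow randomized summaries and ask for different outputs.

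Lower bounds for continuous encoders often use the Borsuk–Ulam theorem to find two inputs with the same code [8, 9]; see [10] for recent dimension bounds for set pooling. Here a pair of inputs can never exclude $c\le1/2$, because the bisector of their dominant directions serves both. Karasev's central point theorem [11] controls whole fibers of maps on a simplex, but the simplex of diagonal Gram matrices has only $d-1$ dimensions. Weaver [12] studies a different matrix analogue of Turán's problem, for anticliques of operator systems. Our proof combines Brouwer's theorem with a general-position lemma in the spirit of Michael's selection theorem [13]. The sign obstruction behind Proposition 7 is classical and is of the same type as those in [14]. We add its consequence for expected risk.

## 3 Preliminaries

**Notation and Setup.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Singular values $\sigma_t$ and eigenvalues $\lambda_t$ are in decreasing order. For a number or a symmetric matrix $Y$, the positive part is $Y_+$. Throughout, $d\ge2$ and $0<c\le1$. We fix the scale by working on
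$$\mathcal S=\{H\in\mathbb R^{n\times d}:\|H\|=1\}.$$

**Pooling and Decoding.** A *pooling* is a map $P:\mathcal S\to\mathbb R^m$. A *decoder* is any map $g$ from $\mathbb R^m$ to the unit vectors of $\mathbb R^d$. The pooling has *fidelity* $c$ if some decoder satisfies
$$\|H\,g(P(H))\|^2\ge c\qquad\text{for all }H\in\mathcal S.$$
Let $m^*(n,d,c)$ be the least $m$ for which a continuous pooling has fidelity $c$. RS-Pool has fidelity $1$ with $m=d$, but it is discontinuous. Our lower bounds do not assume permutation invariance. Our constructions have it, since they depend only on $H^\top H$.

**Randomized Decoders.** We also consider decoders that return a random unit vector and meet the guarantee in expectation. Such a decoder matters only through $\rho_0(y)=\mathbb E[g(y)g(y)^\top]$, which is positive semidefinite with trace one. The guarantee becomes
$$\operatorname{tr}\big(H\rho_0(P(H))H^\top\big)\ge c.\tag{1}$$
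A uniformly random direction achieves $c=1/d$ with no information about $H$.

## 4 On the Output Dimension of Continuous Pooling

### 4.1 The Lower Bound

**Theorem 1.** *If a continuous pooling $P:\mathcal S\to\mathbb R^m$ has fidelity $c$, even with a randomized decoder, then*
$$m\ \ge\ N(n,d,c):=\sum_{i=1}^n\big(d-\lfloor i/c\rfloor\big)_+ .$$

The proof builds an input that defeats its own code. Given a code $y$, we order the eigenvectors of the decoder's matrix by decreasing eigenvalue. We then place the embedding of node $i$ essentially orthogonal to the first $\lfloor i/c\rfloor$ of them. Every nonzero matrix of this staircase shape defeats the decoder at $y$, and the shape has $N(n,d,c)$ degrees of freedom. If this number exceeds $m$, such a matrix $H(y)$ can be chosen continuously in $y$, even where eigenvalues collide. Brouwer's theorem then gives a code with $P(H(y))=y$. Appendix A contains the details.

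**Corollary 2.** *For $n\ge2$, no continuous pooling with at most $d$ outputs has fidelity greater than $3/d$.*

Indeed, $c>3/d$ gives $\lfloor1/c\rfloor+\lfloor2/c\rfloor<d$, and hence $N(n,d,c)>d$.

Theorem 1 is also strong for small graphs. If $n=o(cd)$, then $N(n,d,c)=(1-o(1))nd$, so almost no compression of $H$ is possible.

### 4.2 Matching the Bound Through Block Pooling

For an integer $1\le k\le d$, group the columns of $H$ by their index modulo $k$. This gives submatrices $H_1,\dots,H_k$ with $b_1,\dots,b_k$ columns. *Block pooling* is the map
$$P_k(H)=\operatorname{diag}\big(H_1^\top H_1,\dots,H_k^\top H_k\big).$$
It has $T(d,k)+d$ free entries, where
$$T(d,k)=\sum_{j=1}^k\binom{b_j}{2}.$$
By Turán's theorem [15], $T(d,k)$ is the least number of edges in a graph on $d$ vertices with no independent set of size $k+1$.

**Theorem 3.** *Let $n\ge d$.*

- *(i) For every integer $1\le k\le d$,*
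$$T(d,k)\ \le\ m^*(n,d,1/k)\ \le\ T(d,k)+d-1 .$$
- *(ii) For $1/d\le c\le1$,*
$$\frac{cd^2}{2}-d\ \le\ m^*(n,d,c)\ \le\ \frac{d^2}{2\lfloor1/c\rfloor}+d .$$
- *(iii) For $c>1/2$, we have $m^*(n,d,c)=d(d+1)/2-1$.*
- *(iv) For $c\le1/d$, we have $m^*(n,d,c)=d-1$.*

In particular, $m^*=(1+o(1))\,cd^2/2$ when $cd\to\infty$ and either $c\to0$ or $1/c$ is an integer. Above $c=1/2$, a pooling needs as many coordinates as the whole Gram matrix up to scale.

The Turán number has a simple explanation for poolings that record only the diagonal and some off-diagonal entries of $H^\top H$. If fewer than $T(d,k)$ pairs are recorded, some $k+1$ coordinates have no recorded pair among them. All sign vectors on these coordinates then look alike, and the fidelity is at most $1/(k+1)$. Theorem 1 shows that the same number is a barrier for arbitrary nonlinear continuous maps.

The table evaluates Theorem 3 at the hidden dimension $d=32$ used in [1], for $n\ge32$.

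| Fidelity $c$ | $>1/2$ | $1/2$ | $1/4$ | $1/8$ | $\le1/32$ |
|---|---|---|---|---|---|
| Coordinates necessary | 527 | 240 | 112 | 48 | 31 |
| Coordinates sufficient | 527 | 271 | 143 | 79 | 31 |

### 4.3 On the Effect of a Spectral Gap and of Nonnegativity

A remark in [1] considers a dominant singular value of multiplicity $r$ followed by a gap. The next result gives the dimension needed under a promise of this kind.

**Theorem 4.** *Let $1\le r\le n$, $0\le\theta<1$ and $c\ge2/d$. Restrict the inputs to those $H\in\mathcal S$ with at most $r$ singular values above $\theta$. The least dimension $m$ of a continuous pooling with fidelity $c$ on these inputs satisfies*
$$\tfrac18\,d\min\{r,cd\}\ \le\ m\ \le\ 4d\min\{r,cd\}.$$

The gap assumption, which is the case $r=1$, therefore permits $O(d)$ outputs. The cost grows linearly with the number of competing singular values until that number reaches $cd$.

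ReLU networks produce nonnegative embeddings, and Theorem 1 says nothing about their uncentered dominant direction. It does apply to two natural refinements of RS-Pool: centering the embeddings, and keeping a second singular direction.

**Corollary 5.** *Let $n\ge2$ and $d\ge3$, and let $P$ be a continuous map from the nonnegative $n\times d$ matrices to $\mathbb R^m$.*

- *(i) Let $\bar H$ be $H$ with its column means removed. If $P(H)$ always determines a unit vector $v$ with $\|\bar Hv\|^2\ge c\|\bar H\|^2$, then $m\ge N(n-1,d,c)$.*
- *(ii) If $P(H)$ always determines a two-dimensional subspace whose unit vectors all satisfy $\|Hv\|^2\ge c\,\sigma_2(H)^2$, then $m\ge N(n-1,d-1,c)$.*

## 5 On the Expected Robustness of Singular Pooling

The risk in [1] is an average over perturbations, so a discontinuous pooling might seem able to escape Theorem 1. We show that it cannot do so at every input.

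Fix a graph on $n$ nodes, and let $\Phi$ be the continuous message-passing map from node features $X$ to embeddings in $\mathbb R^{n\times d}$. In this section, $P:\mathbb R^{n\times d}\to\mathbb R^m$ is any Borel map that is bounded on bounded sets. An *attack of budget $\epsilon$* is a random matrix $Z$ that has a density and satisfies $\|Z\|<\epsilon$. The uniform distribution on that ball is one example. Set
$$\mathcal R(X)=\mathbb E\,\big\|P(\Phi(X+Z))-P(\Phi(X))\big\|.$$
This is the expected risk of [1] for a feature attack and a data distribution concentrated at $X$. As in the proofs of [1], it is measured on the pooled representation.

We say that $\Phi$ has *signed embeddings* if there are $s>0$ and a continuous map $\Psi$ on $\mathcal S$ such that
$$\Phi(\Psi(H))=sH .$$
For example, take a GCN of any depth with layers $Y\mapsto\phi(\hat AYW^{(\ell)})$. Suppose that the normalized adjacency matrix $\hat A$ and the $d\times d$ weights are invertible. Suppose also that $\phi$ is continuous and strictly increasing with $\phi(0)=0$, as for the identity, leaky ReLU and tanh. Each layer then has a continuous inverse near $0$, so the condition holds for small $s$. Every star with at least three nodes has invertible $\hat A$.

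Rescaling $P$ rescales its risk, so a lower bound must specify how precisely the pooled vector is read. We call $P$ *$(\alpha,\kappa)$-decodable*, for $\kappa>0$, if some decoder satisfies
$$\|Hg(y)\|^2\ \ge\ \alpha-\kappa\,\|y-P(sH)\|\qquad\text{for all }H\in\mathcal S,\ y\in\mathbb R^m.\tag{2}$$

**Theorem 6.** *Let $\Phi$ have signed embeddings.*

- *(i) Let $P$ be $(\alpha,\kappa)$-decodable, and suppose that $m<N(n,d,c)$ for some $c<\alpha$. For every $\epsilon>0$ and every attack of budget $\epsilon$, some $X\in\Psi(\mathcal S)$ has*
$$\mathcal R(X)>\frac{\alpha-c}{\kappa}.$$
- *(ii) Block pooling, with the Frobenius norm on its $(T(d,k)+d)$-dimensional output, is $(1/k,\,2/s^2)$-decodable. If $\Phi$ is a GCN with 1-Lipschitz activations, then every $X$ and every attack of budget $\epsilon$ satisfy*
$$\mathcal R(X)\le\big(2\|\Phi(X)\|+\beta\big)\beta,\qquad \beta=\epsilon\sqrt n\prod_\ell\|W^{(\ell)}\|.$$

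Take $n\ge d$, $\alpha=1/k$, and $c$ just below $\alpha$, so that $N(n,d,c)=T(d,k)$. With fewer than $T(d,k)$ outputs, the largest risk on $\Psi(\mathcal S)$ stays bounded away from zero as $\epsilon\to0$. With $T(d,k)+d$ outputs it can be $O(\epsilon)$, with no gap assumption.

For RS-Pool itself, a bad input exists even where the gap is largest.

**Proposition 7.** *Let $n\ge2$ and let $\Phi$ have signed embeddings. Suppose that $P(H)\in\{\pm\tau v_1(H)\}$ for every rank-one $H$. For every $\epsilon>0$ and every attack of budget $\epsilon$, there is an input $X$ whose embedding has $\sigma_1=s$ and $\sigma_2=0$, and for which $\mathcal R(X)\ge\tau$.*

**Remark.** At these inputs the bound of [1, Theorem 5.1] tends to zero with $\epsilon$. It therefore cannot hold for signed embeddings under any fixed measurable sign convention. Its proof aligns the sign of the perturbed vector with the clean one, which controls the distance between lines rather than between outputs. The budget-independent bound $2\tau$ of [1, Corollary 5.2] is optimal there within a factor of two. The ReLU experiments of [1] fall outside Proposition 7, since a nonnegative matrix has a nonnegative dominant singular vector.

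## 6 Conclusion

For signed embeddings with $n\ge d$, a continuous pooling that always retains a constant fraction of the dominant singular value needs $\Theta(d^2)$ coordinates. At fidelity $1/k$, block pooling is optimal to within $d-1$ coordinates. A $d$-dimensional singular readout can thus be both continuous and faithful only on a restricted class of embeddings.

**Limitations.** We leave open the additive gap of $d-1$ at $c=1/k$ for $1<k<d$. For fixed $c$ strictly between $1/(k+1)$ and $1/k$ with $k\ge2$, the leading constants in our bounds differ by a factor less than $(k+1)/k$. The lower bounds concern worst-case inputs and do not cover poolings with a secret random seed. They address recovery of a dominant direction and make no claim about classification accuracy on a given dataset.

---

# Supplementary Material

## A Proof of Theorem 1

Let $P$ be continuous, let $\rho_0$ satisfy (1), and let $Q\subset\mathbb R^m$ be a closed cube containing the compact set $P(\mathcal S)$. The first lemma regularizes the decoder.

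**Lemma A.1.** *For every $c'<c$, there are finitely many Lipschitz functions $w_a:Q\to[0,1]$ and values $\rho_a$ of $\rho_0$ with the following properties. The $w_a$ sum to one, at most $m+1$ of them are nonzero at any point, and for all $H\in\mathcal S$,*
$$w_a(P(H))>0\ \Longrightarrow\ \operatorname{tr}(H\rho_aH^\top)>c'.$$

*Proof.* For $y\in Q$, the set
$$F_y=P\big(\{H\in\mathcal S:\operatorname{tr}(H\rho_0(y)H^\top)\le c'\}\big)$$
is compact. By (1), it does not contain $y$. Hence the sets $Q\setminus F_y$ form an open cover of $Q$.

By the Lebesgue number lemma, $Q$ has a finite triangulation in which the star of each vertex $a$ lies in some $Q\setminus F_{y(a)}$. Let $w_a$ be the barycentric coordinate of $a$, and let $\rho_a=\rho_0(y(a))$. If $w_a(P(H))>0$, then $P(H)\notin F_{y(a)}$, which gives the implication. ∎

**Lemma A.2.** *Let $M$ be a Lipschitz map from $Q$ to the positive semidefinite $D\times D$ matrices, with $\operatorname{rank}M(y)\ge m+1$ for all $y$. Then some $z\in\mathbb R^D$ satisfies $M(y)z\ne0$ for all $y\in Q$.*

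*Proof.* Let $\Lambda$ be a Lipschitz constant of $M$. By compactness, $\mu=\min_{y\in Q}\lambda_{m+1}(M(y))$ is positive. Draw $z$ from the standard Gaussian distribution and fix $R>0$. For small $\delta>0$, take a $\delta$-net of $Q$ with $O(\delta^{-m})$ points.

If $\|z\|\le R$ and $M(y)z=0$ for some $y$, then $\|M(y')z\|\le\Lambda R\delta$ at some net point $y'$. The projection of $z$ onto the span of the top $m+1$ eigenvectors of $M(y')$ then has norm at most $\Lambda R\delta/\mu$. For fixed $y'$, this has probability $O(\delta^{m+1})$.

A union bound gives total probability $O(\delta)$. Letting $\delta\to0$ and then $R\to\infty$ shows that almost every $z$ works. ∎

*Proof of Theorem 1.* Suppose that $m<N(n,d,c)$.

**Step 1: an eigenvalue inequality.** Put $t_i=\lfloor i/c\rfloor+1$. Let $r$ be the largest $i\le n$ with $t_i\le d$, which exists because $N(n,d,c)>0$. Then
$$\sum_{i=1}^r(d-t_i+1)=N(n,d,c),\qquad c_0:=\max_{i\le r}\frac{i}{t_i}<c .$$
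The $t_i$ are increasing, so $\#\{i\le r:t_i\le t\}\le c_0t$ for every $t\ge1$. Let $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=0$ sum to one. Summation by parts gives
$$\sum_{i=1}^r\lambda_{t_i}=\sum_{t=1}^d(\lambda_t-\lambda_{t+1})\,\#\{i\le r:t_i\le t\}\le c_0\sum_{t=1}^dt(\lambda_t-\lambda_{t+1})=c_0.\tag{3}$$

**Step 2: a Lipschitz decoder.** Choose $\eta>0$ with $c':=c_0+r\eta<c$. Apply Lemma A.1 and set $\rho(y)=\sum_aw_a(y)\rho_a$. This map is Lipschitz, its values are positive semidefinite with trace one, and
$$\operatorname{tr}\big(H\rho(P(H))H^\top\big)>c'\qquad\text{for all }H\in\mathcal S.\tag{4}$$

**Step 3: a bad input for each code.** For $i\le r$, define
$$M_i(y)=\Big(\big(\lambda_{t_i}(\rho(y))+\eta\big)I-\rho(y)\Big)_+ .$$
Ordered eigenvalues are Lipschitz by Weyl's inequality. The map $Y\mapsto Y_+$ is also Lipschitz, being the Frobenius projection onto a closed convex cone. Hence $M_i$ is Lipschitz.

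The range of $M_i(y)$ is spanned by the eigenvectors of $\rho(y)$ with eigenvalue below $\lambda_{t_i}(\rho(y))+\eta$. Its dimension is at least $d-t_i+1$. The block-diagonal matrix $\operatorname{diag}(M_1(y),\dots,M_r(y))$ therefore has rank at least $N(n,d,c)\ge m+1$.

By Lemma A.2, there are $z_1,\dots,z_r\in\mathbb R^d$ such that the vectors $M_i(y)z_i$ never vanish simultaneously. Let $G(y)\in\mathbb R^{n\times d}$ have these vectors as its first $r$ rows and zeros elsewhere. Then $H(y)=G(y)/\|G(y)\|$ is a continuous map from $Q$ to $\mathcal S$.

Row $h_i$ of $H(y)$ has norm at most one and lies in the range of $M_i(y)$. By (3),
$$\operatorname{tr}\big(H(y)\rho(y)H(y)^\top\big)=\sum_{i=1}^rh_i^\top\rho(y)h_i\le\sum_{i=1}^r\big(\lambda_{t_i}(\rho(y))+\eta\big)\le c'.\tag{5}$$

**Step 4: a fixed point.** The map $y\mapsto P(H(y))$ sends $Q$ continuously into itself. By Brouwer's theorem it has a fixed point $y^*$. For $H=H(y^*)$, inequalities (4) and (5) contradict each other. ∎

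## B Proof of Theorem 3

The number $N(n,d,c)$ counts the pairs $(i,t)$ with $1\le i\le n$, $1\le t\le d$ and $i<ct$. For $n\ge d$, counting by $t$ gives
$$N(n,d,c)=\sum_{t=1}^d\big(\lceil ct\rceil-1\big).\tag{6}$$

**(i)** Column $t$ is the $\lceil t/k\rceil$-th member of its residue class. Hence (6) at $c=1/k$ equals $\sum_j\binom{b_j}2=T(d,k)$, and Theorem 1 gives the lower bound.

For the upper bound, observe that
$$\|H\|^2=\Big\|\sum_jH_jH_j^\top\Big\|\le k\max_j\|H_j\|^2.\tag{7}$$
The decoder picks a block with the largest top eigenvalue and returns a top unit eigenvector of that block, padded with zeros. By (7), it has fidelity $1/k$. It needs only $P_k(H)/\|H\|_F^2$. This matrix has trace one, so it lies in an affine space of dimension $T(d,k)+d-1$.

**(ii)** By (6), $N(n,d,c)\ge cd(d+1)/2-d$. For the upper bound, take $k=\lfloor1/c\rfloor\le d$. Then $1/k\ge c$, and (i) gives
$$m^*\le\sum_{t=1}^d\lceil t/k\rceil\le\sum_{t=1}^d\Big(\frac{t-1}{k}+1\Big)\le\frac{d^2}{2k}+d .$$

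**(iii)** The upper bound is (i) with $k=1$. For the lower bound, let $D=d(d+1)/2-1$ be the dimension of the space of traceless symmetric matrices. A nonzero $Y$ in this space has eigenvalues of both signs. Let $J(Y)\in\mathcal S$ be $(Y_+/\|Y_+\|)^{1/2}$, padded with zero rows.

If $m<D$, the Borsuk–Ulam theorem on the unit sphere of this space gives $Y$ with $P(J(Y))=P(J(-Y))$. The matrices $Y_+$ and $(-Y)_+$ have orthogonal ranges, so
$$J(Y)^\top J(Y)+J(-Y)^\top J(-Y)\preceq I .$$
Evaluating at the common decoded vector gives $2c\le1$.

**(iv)** The upper bound is (i) with $k=d$. The lower bound adapts the classical degree argument for widths; see [11, Section 6].

For a unit vector $u\in\mathbb R^d$, put $f(u)=P(e_1u^\top)$. Apply Lemma A.1 with $c'=c/2$. The decoder in the definition of $m^*$ is deterministic, so $\rho_a=v_av_a^\top$ for unit vectors $v_a$. Moreover, $w_a(f(u))>0$ implies $\langle u,v_a\rangle\ne0$. It follows that
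$$\psi(u)=\sum_aw_a(f(u))\,\operatorname{sign}\langle u,v_a\rangle\,v_a$$
is continuous and satisfies $\langle\psi(u),u\rangle>0$.

Thus $\psi/\|\psi\|$ is homotopic to the identity on the unit sphere, and so it is onto. Its image lies in finitely many linear subspaces of dimension at most $m+1$. This forces $m+1\ge d$. ∎

## C Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* The restricted class contains every $H\in\mathcal S$ supported on the first $r$ rows. Theorem 1 therefore gives $m\ge N(r,d,c)$. Each term of this sum with $i\le cd/2$ is at least $d/2$. Since $cd\ge2$,
$$N(r,d,c)\ge\frac d2\min\{r,\lfloor cd/2\rfloor\}\ge\frac d8\min\{r,cd\}.$$

Block pooling works for every $n$. With $k=\lfloor1/c\rfloor\ge1/(2c)$, it uses at most $cd^2+d\le4cd^2$ coordinates. It remains to achieve fidelity one with $4rd$ coordinates.

Let $F(H)=(H^\top H-\theta^2I)_+$. This matrix is continuous in $H$, has rank at most $r$, and has the same top eigenspace as $H^\top H$. Following the diagonal construction of [16], record the $2r(2d-1)$ numbers
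$$\sum_{i+j=\ell}i^{\,q}F(H)_{ij},\qquad 2\le\ell\le2d,\quad0\le q<2r .$$
We claim that they determine $F(H)$.

Otherwise, all these sums vanish for some nonzero matrix $Y$ of rank at most $2r$. Let $\ell$ index the first nonzero anti-diagonal of $Y$, and let its nonzero entries lie in rows $i_1<\dots<i_p$. Vandermonde matrices with distinct nodes are invertible, so $p>2r$. By the minimality of $\ell$, the submatrix $(Y_{i_a,\ell-i_b})_{a,b\le p}$ is triangular with nonzero diagonal. Hence $\operatorname{rank}Y>2r$, a contradiction. ∎

*Proof of Corollary 5.* Let $U\in\mathbb R^{n\times(n-1)}$ and $V\in\mathbb R^{d\times(d-1)}$ have orthonormal columns that are orthogonal to the all-ones vectors $\mathbf 1_n$ and $\mathbf 1_d$, respectively.

(i) For $G\in\mathbb R^{(n-1)\times d}$ with $\|G\|=1$, put $H=\mathbf 1_n\mathbf 1_d^\top+UG$. The entries of $UG$ have absolute value at most one, so $H$ is nonnegative. Also $\bar H=UG$. Thus $G\mapsto P(H)$ is a continuous pooling with fidelity $c$, and Theorem 1 applies.

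(ii) For $G\in\mathbb R^{(n-1)\times(d-1)}$ with $\|G\|=1$, put $H=\mathbf 1_n\mathbf 1_d^\top+UGV^\top$. This matrix is nonnegative, with $\sigma_1(H)=\sqrt{nd}$ and $\sigma_2(H)=1$. The decoded subspace contains a unit vector orthogonal to $\mathbf 1_d$. Choose one depending only on the subspace, and write it as $Vw$. Then $\|Gw\|^2=\|HVw\|^2\ge c$, and Theorem 1 applies again. ∎

## D Proofs of Theorem 6 and Proposition 7

Fix an attack $Z$, and define the averaged pooling
$$\bar P(H)=\mathbb E\,P\big(\Phi(\Psi(H)+Z)\big),\qquad H\in\mathcal S .$$
The function $P\circ\Phi$ is Borel and bounded on bounded sets, and $Z$ has a density with bounded support. Translation is continuous in $L^1$, so $\bar P$ is continuous. Jensen's inequality gives
$$\mathcal R(\Psi(H))\ge\|\bar P(H)-P(sH)\|.\tag{8}$$

*Proof of Theorem 6.* (i) Let $g$ satisfy (2). By Theorem 1, $\bar P$ does not have fidelity $c$. Hence some $H\in\mathcal S$ has $\|Hg(\bar P(H))\|^2<c$. By (2) and (8),
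$$c>\alpha-\kappa\|\bar P(H)-P(sH)\|\ge\alpha-\kappa\,\mathcal R(\Psi(H)),$$
which is the claim.

(ii) For a symmetric block-diagonal matrix $y$, let $v=g(y)$ be a top unit eigenvector supported in one block. Put $e=\|y-P_k(sH)\|_F$. By Weyl's inequality and (7),
$$s^2\|Hv\|^2=v^\top P_k(sH)v\ge\lambda_1(y)-e\ge\lambda_1(P_k(sH))-2e\ge\frac{s^2}k-2e .$$
This is (2) with $\alpha=1/k$ and $\kappa=2/s^2$.

For the risk, put $B=\Phi(X)$ and $\Delta=\Phi(X+Z)-B$. Since $\|\hat A\|\le1$, layer $\ell$ is $\|W^{(\ell)}\|$-Lipschitz in the Frobenius norm. Since $\|Z\|_F\le\epsilon\sqrt n$, we obtain $\|\Delta\|_F\le\beta$. Keeping only diagonal blocks does not increase the Frobenius norm, so
$$\|P_k(B+\Delta)-P_k(B)\|_F\le\|B^\top\Delta+\Delta^\top B+\Delta^\top\Delta\|_F\le(2\|B\|+\beta)\beta .$$
Taking expectations finishes the proof. ∎

*Proof of Proposition 7.* For $t\in[0,\pi]$, let $u_t\in\mathbb R^n$ and $v_t\in\mathbb R^d$ both have coordinates $(\cos t,\sin t,0,\dots,0)$. Put $H_t=u_tv_t^\top\in\mathcal S$. Then $H_\pi=H_0$ and $v_\pi=-v_0$.

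The continuous function $t\mapsto\langle\bar P(H_t),v_t\rangle$ takes opposite values at the endpoints, so it vanishes at some $t$. For this $t$, set $X=\Psi(H_t)$. Its embedding $sH_t$ has $\sigma_1=s$ and $\sigma_2=0$, and $P(sH_t)=\pm\tau v_t$. By (8),
$$\mathcal R(X)\ge\big|\langle\bar P(H_t)-P(sH_t),v_t\rangle\big|=\tau .\qquad∎$$
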